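# Perfect Subset Privacy for Arbitrary Functions on Large Datasets at Vanishing Download Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user who stores data with an untrusted service provider, and keeps only a short key, can still hide every $r$ features of a record perfectly. Deng, Ramkumar and Raviv showed how to evaluate degree-$d$ polynomials on a uniform record in this setting. The user downloads as many symbols as the dimension of a Reed-Muller code of order $d$, and datasets are handled by repetition. We show that on large datasets this overhead disappears. Let the records have $n$ features over $\mathbb F_q$ and be drawn independently from any distribution known to the encoder. For fixed $q$ and $r$ and at least $n^{r+4}$ records, we give a scheme with exactly zero leakage and a key of $O(\log n)$ symbols per record. It evaluates *any* function on all records with $1+o(1)$ downloaded symbols and $1+o(1)$ function evaluations per record. Its error probability decays exponentially in the number of records. The encoder is not claimed to be efficient. For uniform data we show that a large dataset and a positive error probability are both necessary. With between $32$ and $n^{r-4}$ records and a logarithmic key, every scheme for arbitrary functions downloads $\Omega(n/\log n)$ symbols per record. With zero error and a short key, the download is essentially at least the dimension of a Reed-Muller code of order $d-1$, however large the dataset.

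**Index Terms:** Perfect subset privacy, coded computing, shuffling, $r$-wise independence.

## I. Introduction

Privacy in coded computing is usually defined against a bounded number of colluding workers [5]. Such a guarantee is of little use when one company operates all the workers. Deng, Ramkumar and Raviv [1] therefore proposed the *single-provider setup*, in which the provider sees everything that the user uploads, and the user retains only a short key. Full secrecy is then impossible. They ask instead for *perfect subset privacy* [2], [3]: the upload must be independent of any $r$ of the $n$ features of a record.

Their scheme masks a uniform record with a random codeword of an $m$-dimensional code, where $m\ge r$. To evaluate a polynomial of degree $d$, the provider evaluates it at $\lambda(q,d,m)$ points and returns all the results. Here $\lambda(q,d,m)$ is the dimension of the Reed-Muller code $RM_q(d,m)$, which is about $m^d/d!$ for fixed $d$. For a general function the cost is $q^m$. A dataset is treated one record at a time [1, Remark 1], so the overhead is paid for every record.

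This leaves the main question about the model open: what does subset privacy cost on a dataset? We show that for a large dataset the cost in download and in provider computation is negligible. This holds for every function and every known distribution of the records, with exactly zero leakage, provided that an exponentially small error probability is allowed.

In [1], every record is hidden among decoys created for that record alone. We let the records serve as decoys for one another, by uploading them in a secret order. A shuffle alone is not private, since it reveals the histogram of every set of features. Our main technical result is that altering a vanishing fraction of the shuffled records removes this leakage *exactly*, for all sets of $r$ features at once. The original values of the altered records are stored under a one-time pad.

We also prove two converse bounds for uniform data. The first locates the dataset size at which the saving for arbitrary functions becomes possible, namely $n^{r\pm O(1)}$ for fixed $q$ and $r$. The second shows that without error, repetition is essentially optimal.

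The closest earlier works are the following. Tarnopolsky et al. [4] extend [1] to non-uniform data whose distribution need not be known. Their leakage is small but positive, their key grows with the entropy deficiency of the data, and their download remains $\lambda(q,d,m)$. Rassouli, Rosas and Gündüz [3] obtain zero leakage for $r=1$ and any known distribution by linear programming. Their method leaves a separate list of candidates for each record. The goal of running unaltered algorithms on subset-private data is due to Raviv and Goldfeld [2].

Shuffling is an old privacy tool [7], [8], and the shuffle we use is a pool mix [6]. Shuffling has been combined with per-record computation under differential privacy [9], and decoy queries have been shared across a batch to lower inference costs [10]. Those works do not address exact subset privacy. The scale $n^r$ appears in the work of Austrin and Håstad [11], who show that about that many uniform points are needed, and suffice, to support one $r$-wise independent distribution. We need to draw almost all of the points in succession, keeping every draw exactly private and the whole sequence exactly i.i.d.

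Section II defines the problem. Section III constructs the exactly private shuffle, and Section IV turns it into a computation scheme. Section V proves the converse bounds.

## II. Problem statement

### A. The computation model

The user holds a dataset $X=(X_1,\ldots,X_B)$ of independent records, each with distribution $P$ on $\mathbb F_q^n$. The distribution $P$ is known, and may have arbitrary dependence among the features. We write $[n]\triangleq\{1,\ldots,n\}$, and $X_{j,\mathcal R}$ for the features of $X_j$ indexed by $\mathcal R\subseteq[n]$.

In the *storage phase*, the user produces a key $K$ and an upload $\tilde X$, possibly with the help of private randomness. The user sends $\tilde X$ to the provider and keeps only $K$. In our scheme $K$ is uniform and independent of $X$, as in [1]. The converse bounds allow any joint distribution of $(X,K,\tilde X)$ on finite sets.

In the *computation phase*, the user announces a function $f:\mathbb F_q^n\to\mathbb F_q$ from a class $\mathcal F$. The function is not known during the storage phase. The provider returns an answer $\mathcal A_f(\tilde X)$. From $f$, $K$ and the answer, the user estimates
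$$f(X)\triangleq(f(X_1),\ldots,f(X_B)).$$
The scheme has *error* at most $\delta$ if, for every $f\in\mathcal F$, the estimate is correct in all entries with probability at least $1-\delta$.

### B. Perfect subset privacy

**Definition 1.** A scheme is *$r$-subset private* if
$$I\big((X_{1,\mathcal R_1},\ldots,X_{B,\mathcal R_B});\tilde X\big)=0\qquad\text{for all }\mathcal R_1,\ldots,\mathcal R_B\in\tbinom{[n]}{r}.$$

For $B=1$ this is the definition in [1], [2]. For larger $B$ it jointly protects $r$ features of every record, and the features may differ between records. Like the definition in [1], it concerns the features of specified records. It does not prevent the provider from holding a short list of candidates for a record, as happens both in [1] and here.

**Remark 1.** Repeating the scheme of [1] with independent keys satisfies Definition 1. It also keeps $X_{j,\mathcal R}$ hidden when all other records are given to the provider. Our scheme keeps $X_{j,\mathcal R}$ hidden when $X_1,\ldots,X_{j-1}$ are given to the provider, and we make no such claim for later records.

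### C. Performance metrics

We use the metrics of [1], with download and key size normalized per record.

- **Download cost** $D$: for each $f$, the answer takes at most $q^{DB}$ values.
- **Side information** $m$: the key takes at most $q^{mB}$ values.
- **Number of workers** $N$: each worker stores one vector and applies $f$ to it.

Without privacy and without stragglers, one would have $D=1$ and $N=B$.

### D. Our contributions

- We show that a secret shuffle becomes exactly private after a vanishing fraction of the records is altered (Theorem 1).
- For every known $P$ and sufficiently large $B$, we give an $r$-subset private scheme for all functions with $D\le1+\epsilon$, $N\le(1+\epsilon)B$, a short key, and exponentially small error (Theorem 2).
- For uniform data, fixed $q$ and $r$, a short key, and the class of all functions, we determine the exponent of the necessary dataset size up to an additive constant (Theorem 3 and Corollary 1).
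- For uniform data and a short key, we show that zero-error schemes gain essentially nothing from large datasets (Theorem 4).

| Scheme | Distribution | Functions | Dataset size | Leakage | Error | $D$ |
|---|---|---|---|---|---|---|
| [1] | uniform | degree $\le d$ | any | $0$ | $0$ | $\lambda(q,d,m)$ |
| [4] | high entropy, unknown | degree $\le d$ | any | small | $0$ | $\lambda(q,d,m)$ |
| Theorem 2 | arbitrary, known | all | large | $0$ | exponentially small | $1+\epsilon$ |

*Table I: Comparison of single-provider schemes.*

## III. Obtaining exact privacy from a shuffle

In this section $\Omega$ is a finite set and $P$ is a distribution with support $\Omega$. We fix a linear space $V$ of real functions on $\Omega$ that contains the constants and has dimension at most $M$. For a distribution $\mu$, let $\mu(g)$ denote the mean of $g$. We call $\mu$ *balanced* if $\mu(g)=P(g)$ for all $g\in V$.

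We write $\mathrm{KL}$ for relative entropy in nats and $\mathrm{TV}$ for total variation distance. We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and the Gibbs variational principle
$$\max_{\kappa}\big[\kappa(F)-\mathrm{KL}(\kappa\|\rho)\big]=\ln\rho(e^F).\tag{1}$$
We also use Marton's inequality [14]: every distribution $Q$ on $\Omega^W$ can be coupled with $P^W$ so that the expected number of differing coordinates is at most $\sqrt{W\,\mathrm{KL}(Q\|P^W)/2}$.

### A. The shuffle

Consider rows $Y_1,\ldots,Y_{W+B}$ and a *pool* of $W$ slots, where slot $i$ initially holds $Y_i$. A key $K\in[W]^B$ acts as follows. At step $j$, the row in slot $K_j$ leaves the pool and $Y_{W+j}$ takes its place. Let $\pi_K(j)$ be the index of the row that leaves at step $j$. The injection $\pi_K:[B]\to[W+B]$ depends only on $K$.

**Theorem 1.** *For all integers $W\ge3$ and $B\ge1$, there is a joint distribution of $X\in\Omega^B$, $K\in[W]^B$ and $Y\in\Omega^{W+B}$ with the following properties.*

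1. *$X\sim P^B$, the key $K$ is uniform and independent of $X$, and $Y\sim P^{W+B}$.*
2. *For every $j$, the conditional distribution of $X_j$ given $(Y,X_1,\ldots,X_{j-1})$ is balanced.*
3. *The expected number of indices $j$ with $X_j\ne Y_{\pi_K(j)}$ is at most $150B\sqrt{M\ln^3W/W}$.*

We call the indices in the third property *exceptions*. If the bound there is at least $B$, independent $X$, $K$ and $Y$ satisfy the theorem. We may therefore assume that $W>150^2$. Set
$$\gamma\triangleq W^{-1/2},\qquad \alpha\triangleq24\ln W,\qquad \beta\triangleq2M\ln(4W).$$

The proof runs in the direction opposite to encoding. We sample $Y$ first, and then draw the records from the pool one at a time. Each draw must be balanced for an observer who knows the pool. It must also have distribution exactly $P$ for an observer who knows only the earlier draws. The difficulty is that the earlier draws carry information about the pool, and this information must be kept small.

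### B. Drawing one record

For a pool $\mathbf p=(p_1,\ldots,p_W)\in\Omega^W$, let $\hat{\mathbf p}$ be its empirical distribution. The next lemma is proved in Appendix A, by the offset symmetrization technique of [12].

**Lemma 1.** *Fix $h:\Omega\to\mathbb R$ and a nondecreasing $\tau:\mathbb R\to[-1,1]$. For $g\in V$ let $w_g\triangleq\tau\circ(g+h)$, and let*
$$Z(\mathbf p)\triangleq\sup_{g\in V}\Big[(P-\hat{\mathbf p})(w_g)-\tfrac14P(w_g^2)\Big].$$
*Then every distribution $Q$ on $\Omega^W$ satisfies $\mathbb E_QZ\le\frac{12}W\big(\mathrm{KL}(Q\|P^W)+\beta\big)$.*

An *instruction* is an element $o$ of the disjoint union $[W]\sqcup\Omega$. Its *output* is $p_o$ if $o\in[W]$, and is $o$ itself if $o\in\Omega$. Define a reference distribution $\rho$ on instructions by
$$\rho(i)=\frac{1-\gamma}W\quad(i\in[W]),\qquad\rho(x)=\gamma P(x)\quad(x\in\Omega).$$

**Lemma 2.** *Let $Q$ be any distribution on $\Omega^W$. There are distributions $\kappa_{\mathbf p}$ on instructions, one for each $\mathbf p$ in the support of $Q$, whose output distributions $\mu_{\mathbf p}$ satisfy:*

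- *(a) every $\mu_{\mathbf p}$ is balanced;*
- *(b) $\mathbb E_Q\,\mu_{\mathbf p}=P$;*
- *(c) $\mathbb E_Q\,\mathrm{KL}(\kappa_{\mathbf p}\|\rho)\le\frac\alpha W\big(\mathrm{KL}(Q\|P^W)+\beta\big)$.*

*Proof.* Let $c^*$ be the minimum of the left side of (c) subject to (a) and (b). The feasible set is compact. It is nonempty, since one may ignore the pool and draw $o\in\Omega$ from $P$.

Consider multipliers $u_{\mathbf p}=g_{\mathbf p}+h$, where $g_{\mathbf p}\in V$ and $h:\Omega\to\mathbb R$ does not depend on $\mathbf p$. Let
$$\mathcal L(\kappa,u)\triangleq\mathbb E_Q\big[\mathrm{KL}(\kappa_{\mathbf p}\|\rho)+P(u_{\mathbf p})-\mu_{\mathbf p}(u_{\mathbf p})\big].$$
The supremum over $u$ equals the left side of (c) if (a) and (b) hold, and is infinite otherwise. The function $\mathcal L$ is continuous, convex in $\kappa$ and affine in $u$, and $\kappa$ ranges over a compact convex set. By Sion's minimax theorem [15] we may exchange the minimum and the supremum. By (1),
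$$c^*=\sup_u\mathbb E_Q\Big[P(u_{\mathbf p})-\ln\big((1-\gamma)\hat{\mathbf p}(e^{u_{\mathbf p}})+\gamma P(e^{u_{\mathbf p}})\big)\Big].\tag{2}$$

Fix $u$ and $\mathbf p$. Adding a constant to $g_{\mathbf p}$ does not change the bracket in (2), so we may assume that the argument of the logarithm is $1$. With $v\triangleq e^{u_{\mathbf p}}-1>-1$, this means that $(1-\gamma)\hat{\mathbf p}(v)+\gamma P(v)=0$. The bracket therefore equals
$$P(\ln(1+v))=(1-\gamma)(P-\hat{\mathbf p})(v)-P\big(v-\ln(1+v)\big).\tag{3}$$

Let $b\triangleq4\ln(1/\gamma)=2\ln W$ and $\bar v\triangleq\min\{v,b\}$. We claim that pointwise
$$(1-\gamma)(v-\bar v)-v+\ln(1+v)\le-\frac{\bar v^2}{4b}.\tag{4}$$
For $v\le b$ this follows from
$$v-\ln(1+v)=\int_0^v\frac{t}{1+t}\,dt\ge\frac{v^2}{2(1+b)}.$$
For $v>b$, the left side of (4) is
$$\ln(1+v)-\gamma v-(1-\gamma)b\le\ln(1/\gamma)-\tfrac34b=-\tfrac b2,$$
which proves the claim.

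Since $\hat{\mathbf p}(v)\ge\hat{\mathbf p}(\bar v)$, inequality (4) shows that (3) is at most
$$(1-\gamma)(P-\hat{\mathbf p})(\bar v)-\frac{P(\bar v^2)}{4b}\le b\Big[(P-\hat{\mathbf p})(w)-\tfrac14P(w^2)\Big],\qquad w\triangleq\frac{(1-\gamma)\bar v}b.$$
Here $w=\tau\circ(g_{\mathbf p}+h)$ for $\tau(t)=(1-\gamma)\min\{e^t-1,b\}/b$, which is nondecreasing with values in $[-1,1]$. Thus the bracket in (2) is at most $bZ(\mathbf p)$. The function $h$ is common to all pools, so Lemma 1 applies, and (c) follows from $12b=\alpha$. ∎

### C. Drawing the whole dataset

*Proof of Theorem 1.* Sample $Y\sim P^{W+B}$ and fill the pool with $Y_1,\ldots,Y_W$. Step $j$ will produce an instruction $O_j$, a record $X_j$ and a key symbol $K_j$. Let $\mathcal H_j\triangleq(O_i,X_i,K_i)_{i\le j}$ be the *history*. Let $Q_j$ be the conditional distribution, given $\mathcal H_{j-1}$, of the pool at the start of step $j$. It is determined by the preceding steps. Step $j$ uses fresh randomness and proceeds as follows.

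- i) Apply Lemma 2 to $Q_j$. Draw $O_j$ from $\kappa_{\mathbf p}$, where $\mathbf p$ is the actual pool, and let $X_j$ be its output.
- ii) Draw $K_j$ using a maximal coupling between the conditional distribution of $O_j$ given $(\mathcal H_{j-1},X_j)$ and the uniform distribution on $[W]$. This draw uses only $\mathcal H_{j-1}$, $X_j$ and $O_j$.
- iii) If $O_j\in[W]$, replace the content of slot $O_j$ by an independent sample from $P$.
- iv) Overwrite slot $K_j$ with $Y_{W+j}$.

After every $T\triangleq\lfloor W/\alpha\rfloor$ steps we *reset* the pool. To do so, take Marton's coupling between $P^W$ and the conditional distribution of the pool given the history, and replace the pool by its partner in this coupling. After a reset, the conditional distribution of the pool given the history is exactly $P^W$.

*The first two properties.* By Lemma 2(b) and ii), the pair $(X_j,K_j)$ has distribution $P\times\mathrm{Unif}[W]$ given $\mathcal H_{j-1}$. This proves the first property. Now condition on all of $Y$ and on all randomness used before step $j$. This fixes the history and the pool, so $X_j$ has the balanced distribution $\mu_{\mathbf p}$. Mixtures of balanced distributions are balanced, which proves the second property.

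*Information about the pool.* Let $c_j$ be the left side of Lemma 2(c) at step $j$. It is a function of $\mathcal H_{j-1}$. Fix $\mathcal H_{j-1}$, and follow the divergence from $P^W$ of the conditional distribution of the pool during the step.

- Revealing $O_j$ increases it on average by $I(\mathbf p;O_j)\le c_j$.
- If $O_j=i\in[W]$, revealing $p_i$ and then replacing it by a fresh sample does not increase it on average, by the chain rule. If $O_j\in\Omega$, then $X_j$ is already known.
- Revealing $K_j$ has no effect.
- Overwriting a slot by $Y_{W+j}$, which is independent of everything so far, does not increase it.

Let $\Phi$ denote this divergence averaged over the history. By Lemma 2(c), one step multiplies $\Phi+\beta$ by at most $1+\alpha/W$. Initially and after each reset, $\Phi=0$. Since $(1+\alpha/W)^T\le e$, at all times between steps we have
$$\Phi\le2\beta\qquad\text{and}\qquad\mathbb E\,c_j\le3\alpha\beta/W.\tag{5}$$

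*The probability that $O_j\ne K_j$.* Fix $\mathcal H_{j-1}$ again. Since $X_j\sim P$, this probability is the total variation distance between the distribution of $(O_j,X_j)$ and $\mathrm{Unif}[W]\times P$. Replacing every $\kappa_{\mathbf p}$ by $\rho$ moves the former by at most $\sqrt{c_j/2}$. Replacing $\rho$ by $\mathrm{Unif}[W]$ moves it by at most $\gamma$. If $Q_{j,i}$ is the $i$th marginal of $Q_j$, the remaining distance is
$$\frac1W\sum_i\mathrm{TV}(Q_{j,i},P)\le\sqrt{\frac1{2W}\sum_i\mathrm{KL}(Q_{j,i}\|P)}\le\sqrt{\frac{\mathrm{KL}(Q_j\|P^W)}{2W}}.$$
Averaging over the history, and using (5) and $\gamma\le\sqrt{\beta/W}$, gives
$$\Pr(O_j\ne K_j)\le\big(\sqrt{3\alpha/2}+2\big)\sqrt{\beta/W}.\tag{6}$$

*Counting exceptions.* Call a slot *dirty* if iii) or a reset has changed it since it last received a row of $Y$. If $O_j=K_j$ and this slot is not dirty at the start of step $j$, then $X_j=Y_{\pi_K(j)}$. Slot $K_j$ is never dirty immediately after iv). Hence a step creates a dirty slot only if $O_j\neq K_j$, and each creation of a dirty slot accounts for at most one later exception.

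The number of exceptions is therefore at most twice the number of steps with $O_j\ne K_j$, plus the number of slots changed by resets. There are at most $B/T\le2\alpha B/W$ resets. By (5), each changes at most $\sqrt{W\beta}$ slots on average. Together with (6), the expected number of exceptions is at most
$$B\big(\sqrt{6\alpha}+4+2\alpha\big)\sqrt{\beta/W}\le3\alpha B\sqrt{\beta/W}\le144B\sqrt{M\ln^3W/W},$$
where we used $\alpha\ge240$ and $\beta\le4M\ln W$. ∎

## IV. Lowering download cost to one symbol per record

Let $\Omega\subseteq\mathbb F_q^n$ be the support of $P$, and let $V$ be spanned by the real functions that depend on at most $r$ features. This space is spanned by the products of at most $r$ indicators $\mathbf 1[x_i=a_i]$ with distinct $i$ and nonzero $a_i$. Its dimension is thus at most
$$M\triangleq\sum_{i=0}^r\binom ni(q-1)^i\le(nq)^r.$$
A distribution is balanced exactly when all its marginals on $r$ features agree with those of $P$.

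**Theorem 2.** *Let $r\in[n]$ and $2^{-n}\le\epsilon\le1/2$. There are integers*
$$W=O\big(Mn^2\epsilon^{-2}\log^3(M/\epsilon)\big),\qquad B_1=O\big(Mn^3\epsilon^{-4}\log^3(M/\epsilon)\big),$$
*with absolute implied constants, for which the following holds. For every distribution $P$ on $\mathbb F_q^n$ and every $B\ge B_1$, there is an $r$-subset private scheme for the class of all functions $\mathbb F_q^n\to\mathbb F_q$ with*
$$D\le1+\epsilon,\qquad N\le(1+\epsilon)B,\qquad m\le\log_qW+\epsilon,\qquad\delta\le e^{-B/B_1}.$$
*Its key is uniform and independent of the data. To decode, the user evaluates $f$ on at most $\epsilon B/n$ records.*

*Proof.* Let $\eta\triangleq\epsilon/(64n)$, and let $W\ge3$ be the least integer with $150\sqrt{M\ln^3W/W}\le\eta$. Set $B_0\triangleq\lceil2W/\epsilon\rceil$ and $B_1\triangleq\lceil6B_0/\eta\rceil$. Since $M\ge n$, these have the stated sizes.

Split the dataset into $\lfloor B/B_0\rfloor$ consecutive blocks with lengths between $B_0$ and $2B_0$. A *patch* is a set of at most $2\eta B$ indices in $[B]$, together with a record for each. If $h_2$ is the binary entropy, the base-$q$ logarithm of the number of patches is at most
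$$B\big(h_2(2\eta)+2\eta n\big)\le2\eta B\Big(\log_2\frac{32en}\epsilon+n\Big)\le18\eta nB=\frac{9\epsilon B}{32}.$$
Hence a patch can be written as a vector in $\mathbb F_q^\ell$ with $\ell\le\epsilon B/2$. The scheme is as follows.

- i) The user draws a uniform key $K=(K',K'')\in[W]^B\times\mathbb F_q^\ell$.
- ii) Independently for each block, the user samples rows $Y$ from the conditional distribution in Theorem 1, given the records of the block and its part of $K'$.
- iii) The user forms the patch consisting of all exceptions and their true records. If there are more than $2\eta B$ exceptions, the empty patch is used instead. The upload $\tilde X$ consists of all the rows, and of the patch with $K''$ added to it.
- iv) On receiving $f$, the workers apply it to the rows. The provider returns these values and the encrypted patch.
- v) The user decrypts the patch and evaluates $f$ on the records in it. Every other value $f(X_j)$ is read from the position that $K'$ assigns to $j$ in its block.

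By the first property in Theorem 1, step ii) gives each block exactly the joint distribution of that theorem, and the blocks are independent. The encrypted patch has fixed length, and is uniform and independent of the data and the rows. By the second property, $X_{j,\mathcal R_j}$ has its prior distribution given $(\tilde X,X_1,\ldots,X_{j-1})$. Applying this for $j=1,\ldots,B$ proves Definition 1, as well as the claim in Remark 1.

There are at most $B+WB/B_0\le(1+\epsilon/2)B$ rows, which gives the bounds on $N$ and $D$. The key takes $W^Bq^\ell$ values, which gives the bound on $m$.

Decoding is correct for all $f$ unless there are more than $2\eta B$ exceptions. The numbers of exceptions in the blocks are independent, lie in $[0,2B_0]$, and have total mean at most $\eta B$. By the Chernoff bound, the error is at most $\exp(-\eta B/(6B_0))\le e^{-B/B_1}$. ∎

**Remark 2.** The error event does not depend on $f$, and the user detects it during the storage phase. A user who keeps the exceptional records locally in this rare case never errs, at the price of a key of variable length. Since the user sends nothing except $f$, the same upload serves any number of functions chosen independently of the data and the key.

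**Remark 3.** The provider's task is the ordinary one of evaluating $f$ on $N_0\le(1+\epsilon)B$ given vectors. Any straggler-resilient method for that task applies without affecting privacy or download. Against $S$ stragglers, replication uses $(S+1)N_0$ workers for arbitrary $f$. For polynomials of degree $d$, Lagrange coded computing [5] over a sufficiently large extension field uses $d(N_0-1)+S+1$ workers. Running the information super-set scheme of [1] on each record uses at least $B(\lambda(q,d,m)+S)$.

## V. Converse bounds

Throughout this section $P$ is uniform on $\mathbb F_q^n$, so the balanced distributions are the $r$-wise uniform ones. No structure is assumed of the encoder, the answers or the decoder.

### A. Small datasets

Fix $q$ and $r\ge2$, and let $s$ be the largest even integer not exceeding $r$. The following lemma says that a small random set cannot carry much of the mass of a balanced distribution. It is related to the lower bound of [11], which concerns distributions supported entirely on the set. The proof is in Appendix B.

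**Lemma 3.** *There is $C=C(q,r)$ such that, for all sufficiently large $n$ and independent uniform $U_1,\ldots,U_B\in\mathbb F_q^n$,*
$$\mathbb E\sup_{\mu\text{ balanced}}\mu(\{U_1,\ldots,U_B\})\le C\sqrt{B/n^{s-1}}.$$

Consequently, two datasets drawn from the provider's posterior share few records, and one answer must serve both. We turn this into a download bound by a collision argument like that of the leftover hash lemma [18].

**Theorem 3.** *Fix $q$ and $r\ge2$. There is $c=c(q,r)>0$ such that the following holds for all sufficiently large $n$ and all $B\ge32$. For uniform data, every $r$-subset private scheme for all functions with error at most $1/10$ satisfies*
$$D\ge c\,\min\Big\{\frac n{m+1},\ \sqrt{n^{s-1}/B}\Big\}-1.$$

*Proof.* Let $c_1\triangleq\min\{1/100,1/(200C)\}$, and let $t$ be the integer part of $c_1$ times the minimum in the statement. We prove the theorem with $c=c_1/16$. We may assume that $t\ge1$. Then $B\le n^{s-1}$ and $t(m+1)\le n/100$.

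Consider the following experiment. Sample $\tilde X$. Then sample $t$ copies $(X^1,K^1),\ldots,(X^t,K^t)$ of $(X,K)$, conditionally independent given $\tilde X$. Write $\mathbf K=(K^1,\ldots,K^t)$. Independently, let $f$ be a uniformly random function. Let $\mathcal J\subseteq[t]$ be the set of those $a$ for which $K^a$ and $\mathcal A_f(\tilde X)$ decode to $f(X^a)$.

Call a position $(a,j)$ *repeated* if $X^a_j$ also occurs at another of the $tB$ positions. By privacy, the distribution of $X^a_j$ given $\tilde X$ and the other copies is balanced. Each copy on its own is uniform. Hence, by Lemma 3, a position is repeated with probability at most
$$Bq^{-n}+tC\sqrt{B/n^{s-1}}\le1/100.$$

Call a value of $\mathbf K$ *typical* if its probability is at least $q^{-tmB}/4$. Call the experiment *good* if $\mathbf K$ is typical, $|\mathcal J|\ge t/2$, and at most $tB/4$ positions are repeated. By counting keys and by Markov's inequality, these conditions fail with probabilities at most $1/4$, $1/5$ and $1/25$. The experiment is therefore good with probability at least $1/2$.

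Now run a second experiment with the same $\mathbf K$ and $f$, conditionally independent of the first given these, and mark its variables with primes. The function $f$ is independent of the uploads, keys and records of both experiments. Let $\mathcal C$ be the event that both are good, that $\mathcal J=\mathcal J'$, and that $\mathcal A_f(\tilde X)=\mathcal A_f(\tilde X')$. Given $f$, the pair $(\mathcal J,\mathcal A_f)$ takes at most $2^tq^{DB}$ values. By the Cauchy–Schwarz inequality,
$$\Pr(\mathcal C)\ge\tfrac14\,2^{-t}q^{-DB}.\tag{7}$$
On $\mathcal C$, the decoder gives $f(X^a)=f(X'^a)$ for all $a\in\mathcal J$. Let $\mathcal Z'$ be the set of all records of the second experiment. We bound $\Pr(\mathcal C)$ from above in two cases.

In the first case, some copy $X^a$ has more than $B/8$ of its records in $\mathcal Z'$. Given a typical $\mathbf K$ and the second experiment, the distribution of $X^a$ is pointwise at most $4q^{tmB}$ times the uniform distribution. This case therefore contributes at most
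$$4t\,q^{tmB}\,2^B\,(tBq^{-n})^{B/8}\le q^{-nB/10}\le q^{-tB/8}$$
for large $n$, since $tm\le n/100$ and $tB\le n^s$.

In the second case, at least $tB/2-tB/4-tB/8=tB/8$ positions $(a,j)$ with $a\in\mathcal J$ are not repeated and hold a record outside $\mathcal Z'$. Fix the records of both experiments, and fix a subset of $[t]$ with this property. The values of $f$ at those positions are uniform, mutually independent, and independent of the values of $f$ on $\mathcal Z'$. Hence the equalities $f(X^a_j)=f(X'^a_j)$ all hold with probability at most $q^{-tB/8}$. A union bound over the subsets shows that this case contributes at most $2^tq^{-tB/8}$.

Comparing with (7) gives $DB\ge tB/8-2t-3$. Since $B\ge32$, we obtain $D\ge t/16-3/32$, and the theorem follows. ∎

**Corollary 1.** *Fix $q$ and $r\ge5$, and let $n\to\infty$. For uniform data, consider $r$-subset private schemes for all functions with error at most $1/10$ and $m\le(r+3)\log_qn$.*

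1. *If $B\ge n^{r+4}$, some scheme has $D=1+o(1)$.*
2. *If $32\le B\le n^{r-4}$, every scheme has $D=\Omega(n/\log n)$.*

*Proof.* For the first part, apply Theorem 2 with $\epsilon=1/\log_2n$ and $M=O(n^r)$. For the second, apply Theorem 3 and note that $n^{s-1}/B\ge n^2$. ∎

Downloading the entire dataset costs $D=n$. Thus, below the threshold, no scheme improves on that by more than a logarithmic factor.

**Remark 4.** The proof of Theorem 3 uses only that the values of $f$ at any $n^r$ points are independent and uniform. For $q=2$, a random polynomial of degree at most $d=\lceil r\log_2n\rceil$ has this property, since the dual of $RM_2(d,n)$ has distance $2^{d+1}$. The theorem therefore holds for this class of polynomials as well.

### B. Zero-error schemes

Perfect privacy applies even to highly atypical values of the protected features. A zero-error scheme must answer correctly for these values too, and this rules out amortization.

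**Theorem 4.** *Let $d\ge1$, $r<n$ and $\Lambda\triangleq\lambda(q,d-1,r)$. For uniform data and any $B$, every $r$-subset private scheme with zero error for the polynomials of degree at most $d$ satisfies*
$$D\ge\Lambda\Big(1-\frac{\Lambda(m+1)}{n-r}\Big).$$

*Proof.* Write a record as $(y,z)\in\mathbb F_q^r\times\mathbb F_q^{n-r}$. Let $v_1,\ldots,v_\Lambda\in\mathbb F_q^r$ be an information set for $RM_q(d-1,r)$. Choose polynomials $g_1,\ldots,g_\Lambda$ of degree at most $d-1$ with $g_a(v_{a'})=\mathbf 1[a=a']$.

Let $\mathcal E_a$ be the event that every record has $y=v_a$. By privacy, $\mathcal E_a$ is independent of $\tilde X$. Sample $\tilde X$, and for each $a$ sample $(X^a,K^a)$ from the distribution of $(X,K)$ given $\tilde X$ and $\mathcal E_a$. By the independence, $(\tilde X,X^a,K^a)$ is distributed as $(\tilde X,X,K)$ given $\mathcal E_a$. In particular, the $B\times(n-r)$ matrix $Z^a$ formed by the $z$-parts of $X^a$ is uniform.

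Choose $\mathbf i=(i_1,\ldots,i_\Lambda)\in[n-r]^\Lambda$ uniformly and independently of everything else, and let
$$f(y,z)\triangleq\sum_ag_a(y)z_{i_a}.$$
This polynomial has degree at most $d$, and $C_a\triangleq f(X^a)$ is column $i_a$ of $Z^a$. Since the scheme never errs, the answer together with $\mathbf i$ and $\mathbf K=(K^a)_a$ determines all the $C_a$. With entropies in base $q$,
$$DB\ge\sum_aH(C_a\mid\mathbf K,\mathbf i,C_{<a})\ge\sum_a\frac{H(Z^a\mid\mathbf K,\mathbf i_{-a},C_{<a})}{n-r}\ge\Lambda\cdot\frac{(n-r)B-\Lambda mB-\Lambda B}{n-r}.$$
Here $\mathbf i_{-a}$ omits $i_a$. The second inequality averages over $i_a$, which is independent of the other variables, and uses subadditivity. The third uses that $Z^a$ is uniform and independent of $\mathbf i_{-a}$, and that $(\mathbf K,C_{<a})$ takes at most $q^{\Lambda(m+1)B}$ values. ∎

**Remark 5.** For $q\ge n$ and $\Lambda r=o(n)$, this bound is asymptotically tight. The encoding $\tilde{\mathbf x}=\mathbf x+\mathbf kG$ of [1], [2] then has $m=r$. The polynomial $f(\tilde{\mathbf x}-\mathbf tG)-f(-\mathbf tG)$ has degree at most $d-1$ in $\mathbf t$. The provider can send its values on an information set, after which the user interpolates at $\mathbf k$ and adds $f(-\mathbf kG)$. Repeating this for every record gives $D=\Lambda$.

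### C. Side information

Suppose that an $r$-subset private scheme allows $X$ to be recovered from $(K,\tilde X)$ with probability at least $1/2$. The scheme of Theorem 2 has this property, because the rows and the patch determine the data outside the error event. The argument behind Rao's bound [17] gives
$$m\ge\log_qM'-1/B,\qquad M'\triangleq\sum_{i=0}^{\lfloor r/2\rfloor}\binom ni(q-1)^i.$$
Indeed, consider the $(M')^B$ additive characters of $(\mathbb F_q^n)^B$ that involve at most $\lfloor r/2\rfloor$ features of each record. By Definition 1, they are orthonormal under the distribution of $X$ given $\tilde X$. Bessel's inequality, applied to the indicator of one dataset, shows that its conditional probability is at most $(M')^{-B}$. Recovery therefore succeeds with probability at most $q^{mB}(M')^{-B}$.

For fixed $q$ and $r\ge2$, this lower bound is $(\lfloor r/2\rfloor-o(1))\log_qn$. Theorem 2 with $\epsilon=1/\log_2n$ has $m\le(r+2+o(1))\log_qn$, so its key size is optimal up to an absolute constant factor.

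## VI. Conclusion

On a large i.i.d. dataset with a known distribution, and with an exponentially small error probability, perfect subset privacy against a single provider costs a logarithmic key per record and almost nothing in download or provider computation. Neither low degree nor uniform data is needed. For uniform data, the overhead is unavoidable when no error is allowed, and for arbitrary functions it is also unavoidable when the dataset has fewer than $n^{r-O(1)}$ records.

The provider and the decoder in our scheme are simple, but the encoder is defined through convex programs of exponential size. Finding an efficient encoder with exactly zero leakage is the main open problem. It also remains to determine the exact exponent of the threshold, which for even $r$ lies between $r-1$ and $r+3$, and to decide whether polynomials of small fixed degree can be amortized over smaller datasets.

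## Appendix A: Proof of Lemma 1

It suffices to prove that
$$\mathbb E_{P^W}\,e^{WZ/12}\le(4W)^{2M}=e^\beta.\tag{8}$$
The lemma then follows from (1), by the change of measure used in adaptive data analysis [13].

For $w=w_g$, let $z\triangleq w-w^2/8$. Then $z$ is a fixed nondecreasing function of $g+h$. It takes values in $[-9/8,7/8]$, and $z^2/12\le w^2/8$. Hence
$$(P-\hat{\mathbf p})(w)-\tfrac14P(w^2)=(P-\hat{\mathbf p})(z)-\tfrac18(P+\hat{\mathbf p})(w^2)\le(P-\hat{\mathbf p})(z)-\tfrac1{12}(P+\hat{\mathbf p})(z^2).$$

Let $\mathbf p'\sim P^W$ be an independent pool, and let $\xi_1,\ldots,\xi_W$ be independent uniform signs. By Jensen's inequality, and by the symmetry between $p_i$ and $p_i'$, the left side of (8) is at most
$$\mathbb E\sup_{g\in V}\exp\Big(\sum_{i=1}^W\Big[\frac{\xi_i\,(z(p'_i)-z(p_i))}{12}-\frac{z(p'_i)^2+z(p_i)^2}{144}\Big]\Big).\tag{9}$$

Fix $\mathbf p$ and $\mathbf p'$, and round each of the $2W$ values of $z$ toward zero to a multiple of $1/W$. This does not increase any square, and it changes the linear part of the exponent by at most $1/6$.

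A rounded value is a nondecreasing step function of $g(x)+h(x)$ with at most $2W$ jump points. The vector of rounded values is therefore determined by the signs, in $\{-,0,+\}$, of at most $H=4W^2$ affine functions of $g$. An arrangement of $H$ hyperplanes in dimension at most $M$ has at most $\sum_{i\le M}2^i\binom Hi\le(2H+1)^M$ faces. Thus there are at most $(9W^2)^M$ rounded vectors.

For each fixed vector, the expectation over the signs of the exponential in (9) is at most $1$, since
$$\mathbb E\,e^{\xi_i(a'-a)/12}\le e^{(a'-a)^2/288}\le e^{(a'^2+a^2)/144}.$$
Bounding the supremum by a sum shows that (9) is at most $e^{1/6}(9W^2)^M\le(4W)^{2M}$. ∎

## Appendix B: Proof of Lemma 3

We may assume that $B\le n^{s-1}$, since otherwise the claim holds with any $C\ge1$. Define
$$\sigma(x,z)\triangleq\Big(\sum_{i=1}^n\big(q\,\mathbf 1[x_i=z_i]-1\big)\Big)^s.$$
Since $s$ is even, $\sigma\ge0$. Since $s\le r$, we have $\sigma(x,\cdot)\in V$. Also, $\sigma(x,x)\ge n^s$.

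If one argument is fixed and the other is uniform, the inner sum consists of $n$ independent, bounded, centered terms. Its distribution does not depend on the fixed argument. Hence $\sigma$ has second moment at most $C_1n^s$ for some $C_1=C_1(q,r)$, and its mean $a$ is at most $\sqrt{C_1}\,n^{s/2}$.

Let $G(z)\triangleq\sum_j(\sigma(U_j,z)-a)$, and let $G_{-j}$ be the same sum without its $j$th term. For independent nonnegative variables $\zeta_j$, the inequality of [16] states that
$$\Pr\Big(\sum_j(\zeta_j-\mathbb E\zeta_j)\le-\theta\Big)\le\exp\Big(-\frac{\theta^2}{2\sum_j\mathbb E\zeta_j^2}\Big).$$
Take $\theta\triangleq\sqrt{6C_1Bn^{s+1}\ln q}$. By a union bound, except with probability $(B+1)q^{-2n}$, the function $G$ and all the functions $G_{-j}$ are at least $-\theta$ everywhere.

In that case $G+\theta\ge0$ everywhere. Moreover, for every $j$ and large $n$,
$$G(U_j)+\theta\ge\sigma(U_j,U_j)-a\ge n^s/2.$$
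Every balanced $\mu$ has $\mu(G)=0$, because $G\in V$ has mean zero under the uniform distribution. By Markov's inequality,
$$\mu(\{U_1,\ldots,U_B\})\le2\theta/n^s=2\sqrt{6C_1\ln q}\cdot\sqrt{B/n^{s-1}}.$$
For large $n$, the exceptional probability is at most $\sqrt{B/n^{s-1}}$, which completes the proof. ∎
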